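\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\begin{center}
{\large\bf NEARBY LEVELS IN A GAUSSIAN RANDOM POTENTIAL:\\
A SHORT PROOF ALONG A HYPERBOLA}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $H=H_0+V$, where $H_0$ is any deterministic Hermitian $N\times N$ matrix
and $V$ belongs to the Gaussian unitary ensemble. Br\'ezin and Hikami found
that the correlations of levels at distances of order $1/N$ obey the sine law
whatever $H_0$. We give a short proof. The eigenvalues of $H_0$ enter the
contours only through the saddle point: one contour is a line, the other a
hyperbola, and a single identity controls the integrand along the whole of
both. For each fixed number of levels in a window of width $O(1/N)$, the
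normalized correlation function is obtained with an absolute error
$O(N^{-1/4})$, uniformly in $H_0$ and in the energy. The error is $O(N^{-1/2})$
where the density of states is bounded away from zero.
\end{abstract}

\section{Introduction}

We start from the Gaussian unitary ensemble (GUE), that is, from an $N\times N$
Hermitian matrix $V$ with probability density proportional to
$\exp(-\frac N2\Tr V^2)$. For a random Hermitian matrix $H$, the density of
states and the connected two-level function are
\begin{align}
\rho(\lambda)&=\Big\langle \frac1N\Tr\delta(\lambda-H)\Big\rangle,\\
\rho_c(\lambda,\mu)&=\Big\langle \frac1N\Tr\delta(\lambda-H)\,
\frac1N\Tr\delta(\mu-H)\Big\rangle-\rho(\lambda)\rho(\mu).
\end{align}
For $H=V$ and $\lambda\ne\mu$, the classical sine law \cite{Mehta} states that,
when $N$ grows and $\omega=N(\lambda-\mu)$ stays bounded,
\begin{equation}\label{sine}
\rho_c(\lambda,\mu)\simeq-\frac{\sin^2[\pi\omega\rho(E)]}{\pi^2\omega^2},
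\qquad E=\frac{\lambda+\mu}2 .
\end{equation}

Br\'ezin and Hikami \cite{BH} discovered that (\ref{sine}) survives the addition
of an arbitrary deterministic Hermitian matrix, $H=H_0+V$. They expressed
$\rho_c$ through an exact double integral, and took its large $N$ limit without
estimating the error. Johansson \cite{Joh} made the analysis rigorous when $H_0$
is a Wigner matrix. Shcherbina \cite{Shch} proved the law in the bulk when the
spectral measure of $H_0$ converges to one of bounded support. Another proof,
under further assumptions on $H_0$, is due to Claeys, Neuschel and Venker
\cite{CNV}. Recently Ghosal and Remy \cite[Theorem 2.13]{GR} obtained an error
$O(N^{-1/2})$ at a bulk energy, for $H_0$ of polynomially bounded norm.

The difficulty lies in the contour which surrounds the eigenvalues $a_j$ of
$H_0$. In \cite{Shch,CNV} it follows the curve $N^{-1}\sum_j|z-a_j|^{-2}=1$,
familiar from the work of Biane \cite{Biane}. This curve depends on every $a_j$
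and has to be studied in its own right; in \cite{CNV}, for instance, its length
is estimated and the double integral is cut into seven parts. Horizontal lines
can be used for special spectra, such as the symmetric power-law configurations
of Assiotis and Li \cite{AL}.

We shall see that one explicit contour serves for all $H_0$. There are two
reasons:

a) the derivative of the action is a quadratic polynomial times the resolvent of
a probability measure;

b) along the curve where a primitive of this quadratic is purely imaginary, all
points of that measure move the real part of the action in the same direction.

\noindent
The curve is the union of a line and a hyperbola. No expansion about the saddle
point is needed, and no regularity, boundedness or convergence of the spectrum
of $H_0$. We obtain that, for $0<|\omega|\le L$, the two sides of (\ref{sine})
differ by at most $C_LN^{-1/4}$, for all $N$, $H_0$ and $E$. The corresponding
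statement for $k$ levels is (\ref{main}) below.

Apart from elementary complex analysis, we use only the Harish-Chandra--Itzykson--Zuber
integral and the rule for integrating a determinant of reproducing kernels. Both
are recalled in Section 2. The kernel derived there is that of \cite{BH,Joh},
and its interpolation form is close to the representation of Katori and Tanemura
\cite{KT}. Property a) is an elementary case of the factorization of generalized
Nevanlinna functions \cite{DLLS}. Extracting the sine kernel as the residue left
by two crossing contours is also a known device \cite{Ok,CNV,GR,AL}. The
ingredient that we have not found in earlier work is b), with the global
estimate it provides.

\section{Deterministic plus random Hamiltonian: the exact kernel}

From now on $H=H_0+V$, with $V$ in the GUE. Let $a_1,\dots,a_N$ be the
eigenvalues of $H_0$, and put
\begin{equation}
P(z)=\prod_{j=1}^N(z-a_j),\qquad g(\xi)=\sqrt{\frac N{2\pi}}\,e^{-N\xi^2/2}.
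\end{equation}
The $k$-level function $R_k$ is $N!/(N-k)!$ times the joint density of $k$ of
the unordered eigenvalues of $H$, and is zero for $k>N$. Thus $\rho=R_1/N$, and
$\rho_c=R_2/N^2-\rho(\lambda)\rho(\mu)$ for $\lambda\neq\mu$.

Suppose first that the $a_j$ are distinct. For Hermitian matrices $A,B$ with
simple eigenvalues $a_i,b_i$, the Haar integral over the unitary group is
\cite{HC,IZ}
\begin{equation}
\int dU\,e^{\Tr AUBU^\dagger}=c_N\frac{\det(e^{a_ib_j})}{\Delta(a)\Delta(b)},
\end{equation}
where $\Delta$ is the Vandermonde determinant. Diagonalizing $H$ brings the
Jacobian $\Delta(\lambda)^2$, so the density of its eigenvalues is proportional
to $\Delta(\lambda)\det[g(\lambda_i-a_j)]$.

Let $\ell_j$ be the Lagrange polynomials of degree $N-1$, with
$\ell_j(a_i)=\delta_{ij}$, and set
$p_j(\mu)=\int g(\xi)\,\ell_j(\mu+i\xi)\,d\xi$. The average of a polynomial over
a rotation invariant Gaussian in the complex plane is its value at the center.
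Hence
\begin{equation}\label{bi}
\int g(\lambda-a_i)\,p_j(\lambda)\,d\lambda=\ell_j(a_i)=\delta_{ij}.
\end{equation}
In particular the $p_j$ form a basis of the polynomials of degree less than $N$,
and $\det[p_j(\lambda_i)]$ is a nonzero multiple of $\Delta(\lambda)$. The
density is therefore proportional to $\det[K_N(\lambda_i,\lambda_j)]_{i,j\le N}$,
with
\begin{equation}\label{KN}
K_N(\lambda,\mu)=\sum_{j=1}^N g(\lambda-a_j)\,p_j(\mu).
\end{equation}
By (\ref{bi}), $K_N$ is the kernel of a projection of trace $N$. For such a
kernel, integrating the determinant of order $k+1$ over its last variable gives
$N-k$ times the determinant of order $k$ \cite[Chapter 5]{Mehta}. Consequently
\begin{equation}\label{det}
R_k(\lambda_1,\dots,\lambda_k)=\det[K_N(\lambda_i,\lambda_j)]_{i,j\le k}.
\end{equation}

The sum (\ref{KN}) is an interpolation. For an entire function $\phi$, write
\begin{equation}\label{I}
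I\phi(w)=\sum_j\phi(a_j)\,\ell_j(w)
=\oint\frac{dz}{2\pi i}\,\frac{P(w)-P(z)}{w-z}\,\frac{\phi(z)}{P(z)},
\end{equation}
where the contour surrounds all the $a_j$. With $w=\mu+i\xi$ we have
\begin{equation}\label{KI}
K_N(\lambda,\mu)=N\int_{i\mathbb R}\frac{dw}{2\pi i}\,
e^{N(w-\mu)^2/2}\;I\big[e^{-N(\,\cdot\,-\lambda)^2/2}\big](w).
\end{equation}
Here the line $\mu+i\mathbb R$ has been moved to the imaginary axis, which is
allowed since the integrand is a Gaussian times a polynomial. The last
expression in (\ref{I}) is a polynomial in $w$ whose coefficients are continuous
in the $a_j$, even when some of them coincide. The law of the eigenvalues of $H$
is weakly continuous in $H_0$. So (\ref{det}) and (\ref{KI}) hold for every
$H_0$.

Now fix a real energy $E$ and let $\phi_s(z)=e^{-N(z-E)^2/2+sz}$. For
$\lambda=E+s/N$ we have $e^{-N(z-\lambda)^2/2}=c(s)\phi_s(z)$, with
$c(s)=e^{-sE-s^2/2N}$. The factors $c(s_i)/c(s_j)$ drop out of the determinant,
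and we arrive at
\begin{gather}
N^{-k}R_k\Big(E+\frac{s_1}N,\dots,E+\frac{s_k}N\Big)
=\det[\mathcal K(s_i,s_j)]_{i,j\le k},\label{Rk}\\
\mathcal K(s,t)=\int_{i\mathbb R}\frac{dw}{2\pi i}\,
\frac{I\phi_s(w)}{\phi_t(w)}.\label{calK}
\end{gather}

\section{The density of states and Pastur's equation}

Let $G_0(z)=N^{-1}\sum_j(z-a_j)^{-1}$. The saddle points will be zeros of
\begin{equation}
h(z)=z+G_0(z)-E .
\end{equation}
If $H_0$ has $n$ distinct eigenvalues, $h$ has $n$ poles and $n+1$ zeros,
counted with multiplicity. It changes sign between any two consecutive poles.
Hence at most one zero lies in the open upper half-plane. If there is one, we
call it $\zeta$.

If there is none, all the zeros are real, and we take for $\zeta$ a zero with
$h'(\zeta)\ge0$. Such a zero exists. Otherwise $h$ would become negative after
each of its $n+1$ zeros, and it would have to pass a pole before reaching the
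next zero or tending to $+\infty$. This would require $n+1$ poles.

In both cases we define
\begin{equation}
v=\im\zeta,\qquad \hat\rho(E)=v/\pi .
\end{equation}
The number $G=E-\zeta$ solves Pastur's equation $G=G_0(E-G)$ \cite{Pastur}, and
$\hat\rho=-\im G/\pi$. That $\hat\rho$ approximates the true density $\rho$ will
come out of the proof.

Subtracting the real number $\re\zeta$ from both $H_0$ and $E$ changes neither
$\hat\rho(E)$ nor the left side of (\ref{Rk}). We may thus assume $\zeta=iv$.
Consider the rational function $h(z)/(z^2+v^2)$. It behaves as $1/z$ at
infinity. At an eigenvalue $a$ of multiplicity $n_a$ it has a simple pole, with
positive residue $n_a/[N(a^2+v^2)]$. If $v>0$ it has no other pole. If $v=0$,
the origin is not an eigenvalue of $H_0$, and is at most a simple pole, with
residue $h'(0)\ge0$. The residues therefore form a probability measure $\nu$ on
the real line, and
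\begin{equation}\label{fact}
h(z)=(z^2+v^2)\int\frac{d\nu(a)}{z-a},\qquad \int(a^2+v^2)\,d\nu(a)=1 .
\end{equation}
This is property a). It shows that $v\le1$. By the Cauchy--Schwarz inequality
and the triangle inequality in $L^2(\nu)$, it also gives
\begin{equation}\label{m}
m(z):=\int\frac{d\nu(a)}{|z-a|^2}\ \ge\
\Big(\int|z-a|^2d\nu(a)\Big)^{-1}\ \ge\ \frac1{(1+|z-iv|)^2}.
\end{equation}

Although the proof does not need a limiting spectrum, let us record what happens
when there is one; in this paragraph no translation is made. Suppose that
$N^{-1}\sum_j\delta_{a_j}$ converges weakly to a probability measure with
resolvent $G_\infty$. Then $G_0\to G_\infty$ locally uniformly in the upper
half-plane. By Hurwitz's theorem, any root $\zeta_\infty$ of $z+G_\infty(z)=E$
in this half-plane is the limit of the $\zeta$, and so is unique. If there is no
such root, then $v\to0$. Indeed a subsequence with $v\ge\delta>0$ would satisfy
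$|\zeta-E|=|G_0(\zeta)|\le1/\delta$, and would accumulate at a root. Hence, for
every $E$,
\begin{equation}\label{lim}
\hat\rho(E)\longrightarrow\rho_\infty(E),
\end{equation}
where $\rho_\infty(E)=\im\zeta_\infty/\pi$ if the root exists, and
$\rho_\infty(E)=0$ otherwise.

\section{Universality at short distance}

Write $z=x+iy$. The primitive $z^3/3+v^2z$ of the quadratic in (\ref{fact}) has
real part $x(x^2/3-y^2+v^2)$. This vanishes on the imaginary axis and on the
hyperbola
\begin{equation}
\Gamma:\quad y^2=v^2+x^2/3 ,
\end{equation}
which becomes a pair of lines when $v=0$. These are our two contours. We orient
$\Gamma$ as the boundary of the region $D=\{y^2<v^2+x^2/3\}$, which contains all
the $a_j$.

Let $w\ne0,\pm iv$ be on the imaginary axis, and consider the function
$P(w)\phi_s(z)/[(w-z)P(z)]$ of $z$. By (\ref{I}), its residues at the eigenvalues
of $H_0$ add up to $I\phi_s(w)$. Its residue at $z=w$ is $-\phi_s(w)$, and $w$
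lies in $D$ exactly when $|w|<v$. Since $|\phi_s(z)|\le e^{-Nx^2/3+O(|x|)}$ at
infinity in $\overline D$, the residue theorem applies in $D$ and gives
Hermite's remainder formula
\begin{equation}
I\phi_s(w)=\phi_s(w)\,\mathbf 1_{|w|<v}
+\int_\Gamma\frac{dz}{2\pi i}\,\frac{P(w)\,\phi_s(z)}{(w-z)P(z)} .
\end{equation}
We insert it in (\ref{calK}). The first term is the integral of
$e^{(s-t)w}/2\pi i$ from $-iv$ to $iv$, which is the sine kernel. Thus, exactly,
\begin{equation}\label{split}
\mathcal K(s,t)=\frac{\sin v(s-t)}{\pi(s-t)}
+\int_{i\mathbb R}\frac{dw}{2\pi i}\int_\Gamma\frac{dz}{2\pi i}\,
\frac{F(w)}{F(z)}\,\frac{e^{sz-tw}}{w-z},
\end{equation}
where $F(z)=P(z)\,e^{N(z-E)^2/2}$. It remains to bound the double integral.

Put $f(z)=N^{-1}\log|F(z)/F(iv)|$. Then $f(\bar z)=f(z)$, $f(iv)=0$ and
$df=\re(h\,dz)$. On both contours $z^3/3+v^2z=i\tau$ with $\tau$ real, so that
$(z^2+v^2)\,dz=i\,d\tau$. Since $\re[i/(z-a)]=y/|z-a|^2$, the factorization
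(\ref{fact}) yields
\begin{equation}\label{key}
\boxed{\,df=m(z)\,y\,d\tau\,}
\end{equation}
This is property b): $H_0$ appears only through $v$ and the positive factor $m$.
On the axis $\tau=v^2y-y^3/3$. On $\Gamma$ we have $\tau=\frac83y^3-2v^2y$ and
$y\,dy=x\,dx/3$. Therefore
\begin{equation}\label{ytau}
y\,d\tau=
\begin{cases}
-\,d\big[\tfrac14(y^2-v^2)^2\big]&\text{on the axis},\\[1mm]
\phantom{-}\,d\big[v^2x^2+\tfrac29x^4\big]&\text{on }\Gamma .
\end{cases}
\end{equation}

In the upper half-plane each contour consists of at most two arcs issuing from
$iv$. We parametrize them by $r=|y-v|$ on the axis and by $r=|x|$ on $\Gamma$,
and use the same parameter on their mirror images. The slope of $\Gamma$ is at
most $1/\sqrt3$, so on each upper arc $|dz|\le2\,dr$ and $|z-iv|\le2r$. By
(\ref{m}), $m\ge(1+2r)^{-2}$ all the way from $iv$ to the point of parameter $r$.
Both brackets in (\ref{ytau}) vanish at $iv$ and increase with $r$. Both are at
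least $r^2(r^2+v^2)/8$; for the first, use $y+v\ge\max(r,v)$. Integrating
(\ref{key}) we obtain, along the whole of the two contours,
\begin{equation}\label{psi}
f\le-\psi(r)\ \text{ on the axis},\qquad f\ge\psi(r)\ \text{ on }\Gamma,\qquad
\psi(r)=\frac{r^2(r^2+v^2)}{8(1+2r)^2}.
\end{equation}

The crossing of the contours causes no trouble. Let $z\in\Gamma$ have parameter
$r$ and $w\in i\mathbb R$ have parameter $r'$. Then $r=|x|\le|w-z|$. Moreover
$r'$ is the distance from $w$ to $\{iv,-iv\}$, so $r'\le|w-z|+2r\le3|w-z|$. Hence
\begin{equation}
|w-z|\ge\sqrt{rr'/3}.
\end{equation}
For real $s,t$ with $|s|,|t|\le L$ we also have $|e^{sz-tw}|\le e^{Lr}$. The
double integral in (\ref{split}) thus converges absolutely, and its modulus is
at most a numerical constant times $J^2$, where
\begin{equation}
J=\int_0^\infty e^{Lr-N\psi(r)}\,\frac{dr}{\sqrt r}.
\end{equation}
For $r\ge1$ we have $\psi\ge r^2/72$, and this range contributes at most
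$C_Le^{-N/144}$. For $r\le1$ we have $\psi\ge(r^4+v^2r^2)/72$. Keeping either
term and rescaling $r$, we find $J\le C_L\min\{N^{-1/8},(Nv^2)^{-1/4}\}$; the
exponential term is absorbed because $v\le1$. We have shown that
\begin{equation}\label{ker}
\Big|\mathcal K(s,t)-\frac{\sin[\pi\hat\rho(E)(s-t)]}{\pi(s-t)}\Big|
\le C_L\,\varepsilon,\qquad
\varepsilon=\frac1{N^{1/4}+N^{1/2}\hat\rho(E)} .
\end{equation}

The sine kernel here, whose diagonal value is $\hat\rho(E)$, is bounded by
$1/\pi$. Expanding the determinant in (\ref{Rk}) gives the result.
\emph{For every $k$ and $L$ there is a constant $C_{k,L}$ such that, for all $N$,
all Hermitian $H_0$, all real $E$ and all $s_1,\dots,s_k\in[-L,L]$,}
\begin{equation}\label{main}
\bigg|N^{-k}R_k\Big(E+\frac{s_1}N,\dots,E+\frac{s_k}N\Big)
-\det\Big[\frac{\sin[\pi\hat\rho(E)(s_i-s_j)]}{\pi(s_i-s_j)}\Big]_{i,j\le k}
\bigg|\le C_{k,L}\,\varepsilon .
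\end{equation}

The case $k=1$ reads $\rho(E)=\hat\rho(E)+O(\varepsilon)$. The derivative of the
sine kernel with respect to $\hat\rho$ is a cosine, so we may replace
$\hat\rho(E)$ by $\rho(E)$ in the kernels of (\ref{ker}) and (\ref{main}).
For distinct $\lambda,\mu=E\pm\omega/2N$, equation (\ref{Rk}) gives
$\rho_c=-\mathcal K(\frac\omega2,-\frac\omega2)\,
\mathcal K(-\frac\omega2,\frac\omega2)$. Hence, for $0<|\omega|\le L$,
\begin{equation}\label{final}
\rho_c(\lambda,\mu)=-\frac1{\pi^2\omega^2}
\sin^2\Big[\pi\omega\,\rho\Big(\frac{\lambda+\mu}2\Big)\Big]+O(\varepsilon),
\end{equation}
with a constant depending only on $L$. This is the formula of Br\'ezin and
Hikami. The error is always $O(N^{-1/4})$, and it is $O(N^{-1/2})$ when $\rho(E)$
is bounded away from zero.

The usual limiting statements follow. Let the spectral measure of $H_0$ converge
weakly to a probability measure. By (\ref{lim}), $\rho(E)\to\rho_\infty(E)$ for
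every $E$. Wherever $\rho_\infty(E)>0$, we get from (\ref{main})
\begin{equation}
\frac1{(N\rho(E))^k}\,
R_k\Big(E+\frac{x_1}{N\rho(E)},\dots,E+\frac{x_k}{N\rho(E)}\Big)
\longrightarrow\det\Big[\frac{\sin\pi(x_i-x_j)}{\pi(x_i-x_j)}\Big]_{i,j\le k},
\end{equation}
uniformly for bounded $x_i$. The probability that a bounded interval of the
variable $x$ contains no level converges as well. Indeed, by (\ref{ker}) and
Hadamard's inequality, the terms of its inclusion--exclusion series are
dominated by $C^kk^{k/2}/k!$. The same limits hold if $H_0$ is random and
independent of $V$, and its spectral measure converges weakly in probability to
a nonrandom probability measure. In that case $\hat\rho(E)\to\rho_\infty(E)$ in
probability, and we average the uniform bounds over $H_0$.

\section{Conclusion}

The sine law for $H_0+V$ reduces to the identity (\ref{key}), which holds on a
line and a hyperbola through the saddle point. All that is needed about the
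spectrum of $H_0$ is the inequality (\ref{m}), and it is true for every $H_0$.
This explains both the brevity of the argument and its uniformity. Where the
density tends to zero, (\ref{main}) remains valid as an absolute bound on the
scale $1/N$, but it does not describe the Airy or Pearcey statistics found on
larger scales. The potential has been Gaussian and unitary invariant throughout;
the extension to other distributions, conjectured in \cite{BH}, is not addressed
here.

\end{document}
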